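# What Subsets of Classes Reveal about the Optimal 0–1 Loss with a Test-time Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal robust loss of a $K$-class problem is expensive to compute, so it is natural to bound it by solving problems with $m<K$ classes and combining the answers. In this paper, we determine how well this can work. For $m=2$, we find the exact range of the optimal loss given the one-versus-one losses, which shows that the coupling bound of Dai et al. cannot be improved for equally likely classes. For general $m$, the subproblem losses determine the optimal loss within a factor $(K-1)/(m-1)$, and no better. Our main result is that even complete knowledge of each subproblem hardly helps. We construct two datasets whose restrictions to any $m$ classes are identical up to a permutation of the features, but whose optimal losses differ by $\Omega(\min\{1-m/K,(\log^*K)^{-3}\})$. The difference is always $O(1-m/K)$. Without an attacker, it is exponentially small in $m^2/(K\log K)$.

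## 1 Introduction

The smallest loss that any classifier can achieve against a test-time attacker is a benchmark for robust training. With two classes it is the value of a transport problem [2, 3]. With more classes it is the value of a much larger linear program, found by Dai et al. [1] and, in a different form, by García Trillos et al. [4]. To avoid this program, Dai et al. ask what the $\binom K2$ one-versus-one losses imply about the multi-class loss. They give a lower bound through a maximum weight coupling, and place it in a hierarchy of *class-only side-information games* whose level $m$ involves $m$ classes at a time. The bound is loose in their experiments. This leaves open whether a better aggregation rule, larger subproblems or richer statistics would repair it.

Our **first contribution** is *an exact answer for one-versus-one losses*. For any priors and any admissible table of binary losses, we find the set of possible multi-class losses. For equally likely classes, its lower end is the coupling bound.

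There is good reason to expect more from larger subproblems. Without an attacker, optimal accuracy is the measure of a union of $K$ sets. Approximate inclusion–exclusion [8, 9] then recovers it from subproblems with about $\sqrt K$ classes. Our **second contribution** is to show that *an attacker makes this extrapolation impossible*. Averaging the $m$-class losses gives a factor $(K-1)/(m-1)$ approximation, and no function of these losses does better.

A subproblem carries more information than its loss. One could vary the priors, change the loss function, count hyperedges or use all pairwise distances. Our **main contribution** is *a construction that defeats all such methods at once*. Its two datasets agree on every $m$ classes up to a permutation of the features. Their optimal losses differ by a constant when $m\le K^{0.99}$, and by $\Omega((\log^*K)^{-3})$ when $m\le 0.99K$. The examples previously available, which come from inclusion–exclusion, give a constant difference only for $m=O(\sqrt K)$.

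We set up the problem in §2, treat subproblem losses in §3 and give the main construction in §4. Earlier work and open questions are in §5. Deferred proofs are in Appendix A.

| Information available | What remains unknown about the optimal loss | Location |
|---|---|---|
| One-versus-one losses | An explicit interval, all of which is attained | §3.1 |
| Losses on at most $m$ classes | A factor of exactly $\frac{K-1}{m-1}$ | §3.2 |
| Each $m$-class dataset, up to feature order | An additive $\Theta(1-m/K)$, up to a factor $(\log^*K)^3$ | §4 |
| Losses on at most $m$ classes, no attacker | An additive $O(e^{-cm^2/(K\log K)})$ [9] | §2.3 |

*Table 1: What subproblems determine in the worst case.*

## 2 Subproblems of the Multi-class Game

### 2.1 Problem Formulation

**Notation.** Let $P$ be a finitely supported distribution on $\mathbb R^d\times[K]$, with support $\mathcal V$, mass vector $p$ and class priors $\pi_i>0$. The attacker may move $x$ anywhere in the closed ball $N(x)$ of radius $\epsilon>0$. All results hold for both the $\ell_2$ and the $\ell_\infty$ norm. The dimension is unrestricted, and by scaling the value of $\epsilon$ does not matter. Throughout, $2\le m<K$.

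**The optimal loss.** A soft classifier $h$ maps each input to a probability vector on $[K]$. The optimal loss is
$$L^*(P)=\inf_h\ \mathbb E_{(x,y)\sim P}\Big[\sup_{\tilde x\in N(x)}\big(1-h(\tilde x)_y\big)\Big].$$
A nonempty set $e\subseteq\mathcal V$ is a *hyperedge* if its labels are distinct and its balls have a common point. Dai et al. [1, Corollary 1] prove that
$$1-L^*(P)=\max\Big\{p^Tq:\ q\ge0,\ \sum_{v\in e}q_v\le1\text{ for every hyperedge }e\Big\}.\tag{1}$$
Adding points of mass zero to $\mathcal V$ does not change this value.

**Subproblems.** For a nonempty $C\subseteq[K]$, define
$$\lambda(C)=\Pr[y\in C]\cdot L^*(P\mid y\in C),$$
and write $\lambda_{ij}=\lambda(\{i,j\})$.

### 2.2 The class-only bound

In the class-only game of [1], the classifier is shown a list of $m$ classes that contains the true one. The attacker chooses the list from the label alone. The value $L^*_{\rm co}(m)$ of this game is at most $L^*(P)$. By completing the list uniformly at random, the attacker forces the loss
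$$\bar L(m)=\binom{K-1}{m-1}^{-1}\sum_{|C|=m}\lambda(C),$$
so $\bar L(m)\le L^*_{\rm co}(m)$.

**Lemma 1 (Accuracy of averaging).** *For every $P$,*
$$\frac{m-1}{K-1}\,L^*(P)\le\bar L(m)\le L^*(P).$$

### 2.3 The case of no attacker

Suppose that $\epsilon=0$, and let $A_i=\{(x,s):0<s\le P(x,i)\}$. Then $\Pr[y\in C]-\lambda(C)$ is the total length of $\bigcup_{i\in C}A_i$. Hence the priors and the losses on at most $m$ classes determine the measure of every intersection of at most $m$ of the $A_i$.

Kahn, Linial and Samorodnitsky [9], improving on Linial and Nisan [8], show that these intersections determine the probability of a union of $K$ events to within $O(\exp(-cm^2/(K\log K)))$, for an absolute $c>0$. Without an attacker, then, averaging is far from the best use of the subproblems. We use this fact only for comparison.

### 2.4 Realizing conflict structures

**Lemma 2 (Embedding).** *Let $G$ be a finite graph.*

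*(a) Its vertices can be placed in some $\mathbb R^d$ so that the balls of adjacent vertices meet, and three balls have a common point exactly when their vertices form a triangle.*

*(b) Given a partition of the vertices into cliques, they can be placed so that two balls meet exactly when their vertices are adjacent, and the balls of each part have a common point.*

Given distributions $P_1,\dots,P_J$ on $\mathbb R^d\times[K]$, append to the inputs of $P_i$ the vector $3\epsilon\mathbf 1_i\in\mathbb R^J$, where $\mathbf 1_i$ is the $i$th unit vector. We call a mixture of the resulting distributions a *separated mixture*. Its blocks do not conflict with one another. By (1), its values of $L^*$ and $\lambda(C)$ are the weighted averages of those of the blocks.

## 3 Limits of Bounds from Subproblem Losses

### 3.1 The exact range given one-versus-one losses

Constant classifiers show that $0\le\lambda_{ij}\le\min(\pi_i,\pi_j)$. There is no other constraint on the binary losses.

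**Theorem 1.** *Fix priors $\pi_i>0$ and numbers $0\le\lambda_{ij}\le\min(\pi_i,\pi_j)$. Over all distributions with these priors and binary losses, the values of $L^*$ form exactly the interval $[L_-,L_+]$, where*
$$L_-=\min\Big\{\sum_i\alpha_i:\ \alpha\ge0,\ \alpha_i+\alpha_j\ge\lambda_{ij}\text{ for }i\ne j\Big\},$$
$$L_+=\max\Big\{\sum_{\emptyset\ne S\subseteq[K]}(|S|-1)z_S:\ z\ge0,\ \sum_{S\ni i}z_S=\pi_i,\ \sum_{S\supseteq\{i,j\}}z_S\le\lambda_{ij}\text{ for }i\neq j\Big\}.$$

By duality, $L_-$ is the maximum of $\sum_{i<j}\lambda_{ij}s_{ij}$ over symmetric doubly stochastic matrices $s$. For equally likely classes, this is the coupling bound of [1, Lemma 3].

*Takeaway:* For equally likely classes, no table of one-versus-one losses supports a better lower bound than the coupling bound.

### 3.2 The exact factor given $m$-class losses

**Theorem 2.** *There are distributions $P,P'$ with equally likely classes and the same $\lambda(C)$ for all $|C|\le m$, such that*
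$$L^*(P)=\frac12,\qquad L^*(P')=\frac{m-1}{2(K-1)}.$$

So the factor in Lemma 1 is optimal. The conflict graphs in this example are a matching and a union of stars. They are easy to tell apart by looking inside a subproblem, and the next section removes that possibility.

## 4 Limits of Bounds from Complete Subproblems

**Definition 1.** Distributions $P,P'$ on $\mathbb R^d\times[K]$ are *$m$-congruent* if, for every set $C$ of $m$ classes, some permutation $\phi_C$ of the coordinates satisfies
$$P(x,y)=P'(\phi_C(x),y)\qquad\text{for all }x\text{ and all }y\in C.$$
Let $\Delta(K,m)$ be the supremum of $|L^*(P)-L^*(P')|$ over such pairs.

Two $m$-congruent distributions have isomorphic weighted conflict hypergraphs on any $m$ classes. On these classes they have the same optimal loss for every choice of priors and loss function. They also have the same $L^*_{\rm co}(m)$. More generally, consider any method that summarizes each subproblem, without regard to the order of the features, and then combines the summaries. It returns the same answer on both.

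Let $\lg x=\max\{1,\log_2x\}$, let $\lg^{(t)}$ be its $t$-fold iterate, and let $\log^*K$ be the least $t\ge1$ with $\lg^{(t)}K=1$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all integers $2\le m<K$ and $t\ge1$, there are $m$-congruent distributions $P,P'$ with*
$$L^*(P)-L^*(P')\ \ge\ c\min\Big\{\frac1{t^3},\ \frac{\log_2(K/m)}{\lg^{(t)}K}\Big\}.$$
*Both have equally likely classes, rational masses and no hyperedge of size greater than three.*

Taking $t=1$ gives a constant gap for $m\le K^{0.99}$. For any fixed $t$, applying the theorem with $t+1$ gives a constant gap for $m\le K/(2\lg^{(t)}K)$. Taking $t=\log^*K$ and using $\log_2(K/m)\ge1-m/K$ gives the lower bound below. The upper bound follows from Lemma 1.

**Corollary 1.**
$$c\min\Big\{1-\frac mK,\ \frac1{(\log^*K)^3}\Big\}\ \le\ \Delta(K,m)\ \le\ \frac{K-m}{K-1}.$$

*Takeaway:* Among all methods of this kind, the class-only bound has the smallest worst-case error up to a factor $O((\log^*K)^3)$. The factor is a constant when $1-m/K\le(\log^*K)^{-3}$.

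The proof hides one bit among the classes by secret sharing, so that no $m$ classes carry any information about it. The conflicts are arranged so that the program (1) recovers the bit. The difficulty is to make the bit affect the loss on almost a constant fraction of the data.

### 4.1 Networks

We first work with a more convenient form of linear program.

**Definition 2.** A *network* is a finite set of nodes, together with *rules* of the form $v\leftarrow a$ or $v\leftarrow a+b$. Each node has a *price* $c_v>0$, a *toll* $\kappa_v\ge0$ and a *reward* $w_v\ge0$. A *setting* assigns numbers $0\le\underline u_v\le u_v\le1$ to the nodes, such that $\underline u_v\le u_a$ for each rule of the first form and $\underline u_v\le u_a+u_b$ for each rule of the second. Its *payoff* is
$$\sum_v\big[w_v\underline u_v-c_v(u_v-\underline u_v)-\kappa_vu_v\big].$$
The *value* $\mathrm{val}$ of the network is the largest payoff.

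Thus $\underline u_v$ is the part of $u_v$ that the rules justify, and the remainder is bought at price $c_v$. Tolls and rewards are zero unless stated otherwise.

### 4.2 Two distributions that agree on few coordinates

For $a\in[M]^T$, let $f_i$ be the number of entries equal to $i$, and put
$$\mathrm{exc}(a)=\sum_{i=1}^M\Big(\frac{f_i}T-\frac1M\Big)_+,\qquad \mathrm{ran}(a)=\frac{|\{i:f_i>0\}|}M.$$
The first is small when $a$ uses all symbols evenly. The second is small when $a$ uses few symbols.

**Lemma 3.** *Let $k\ge2$, $M=k^6$ and $T=k^8$. There are distributions $\mu,\mu'$ on $[M]^T$, with rational masses and the same marginals on any $k$ coordinates, such that $\mathbb E_\mu[\mathrm{exc}]\le5/k$ and $\mathbb E_{\mu'}[\mathrm{ran}]\le5/k$.*

This is the dual form of a lower bound for the collision problem [13, 14]. We include a proof.

### 4.3 The recursive construction

Fix $K,m,t$ and set
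$$Q_j=8(j+1)^2,\quad b_0=\max\{9,\lceil\lg^{(t)}K\rceil\},\quad b_j=2^{b_{j-1}},\quad k_j=16b_j,\quad r=\Big\lceil\frac{k_0}{\log_2(K/m)}\Big\rceil.$$
For $j\ge1$, these choices give
$$k_j\ge5Q_j^2,\qquad 2k_j^8\le2^{k_{j-1}},\qquad k_t\ge K,\qquad (m/K)^r\le2^{-k_0}.\tag{2}$$

We define networks called *cells*. A cell of level $j$ contains $s_j$ cells of level $0$, where $s_0=1$. It has $Q_j$ special nodes called *ports*, indexed by $\mathbb Z_{Q_j}$, each with price $s_j$ and toll $s_j/Q_j$. It is generated at random from a *state* $\sigma\in\mathbb Z_{Q_j}$. The aim is that a cell earns about $s_j$ when port $\sigma$ is set to $1$, and almost nothing when that port is set to $0$.

**Level 0.** Besides the ports, there are nodes $(i,\tau)$ of price $1$, for $0\le i\le r$ and $\tau\in\mathbb Z_8$. Node $(0,0)$ has reward $1$. In state $\sigma$, draw *shares* $\zeta_1,\dots,\zeta_r\in\mathbb Z_8$ uniformly subject to $\sum_i\zeta_i=\sigma$. The rules are
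$$(r,\tau)\leftarrow\text{port }\tau,\qquad (i-1,\tau)\leftarrow(i,\tau+\zeta_i)\quad(1\le i\le r).$$

**Level $j\ge1$.** Write $Q=Q_j$, $Q'=Q_{j-1}$, $s'=s_{j-1}$, $M=k_j^6$ and $T=k_j^8$. Let
$$\Gamma=\mathbb Z_Q\times[M],\qquad U=(\mathbb Z_{Q'})^\Gamma.$$
The cell consists of its ports and the following parts.

- For each $(n,x)\in[T]\times U$ there is a *child*, which is a cell of level $j-1$. Its ports are written $(n,x,\tau)$. The children with a given $n$ form *group* $n$. Thus $s_j=T|U|s'$.
- For each $g\in\Gamma$ and $x\in U$ there is a node $[g,x]$ of price $s'T/M$, called a *gate*.

For every $g=(\sigma',i)\in\Gamma$, $x\in U$, $n\in[T]$ and $\tau,\rho\in\mathbb Z_{Q'}$, add the rules
$$[g,x]\leftarrow\text{port }\sigma',\qquad (n,x,\tau)\leftarrow(n,x+\rho\mathbf 1_g,\tau)+[g,x].\tag{3}$$

In state $\sigma$, draw independent strings $a^{\sigma'}\in[M]^T$, one for each $\sigma'\in\mathbb Z_Q$. Draw $a^\sigma$ from $\mu$ and the others from $\mu'$, using Lemma 3 with $k=k_j$. Put
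$$A_n=\{(\sigma',a^{\sigma'}_n):\sigma'\in\mathbb Z_Q\},\qquad E_n(x)=\sum_{g\in A_n}x_g\in\mathbb Z_{Q'}.$$
Then generate the children independently, with child $(n,x)$ in state $E_n(x)$.

**The full network.** Take one cell of level $t$, in state $0$ or $1$. Change the tolls of its own ports, so that port $1$ has toll $s_t$ and the others have toll $0$. This network depends on the random choices only through the list $\zeta$ of all its shares. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation in the two states.

**Lemma 4 (The value reveals the state).** $\ \mathbb E_0[\mathrm{val}(\zeta)]-\mathbb E_1[\mathrm{val}(\zeta)]\ge s_t/2$.

**Lemma 5 (No $m$ classes reveal the state).** *Each position in the list of shares can be assigned to a class so that, for every set $C$ of $m$ classes, the shares assigned to $C$ have the same joint law in both states.*

### 4.4 From networks to datasets

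**Lemma 6.** *Fix any assignment of the shares to classes. There are a finite set $\mathcal V\subset\mathbb R^d\times[K]$ with no hyperedge of size greater than three, numbers $A$ and $Z=O(s_t(r+t^3))$, and distributions $P_\zeta$ on $\mathcal V$ with rational masses, such that*
$$L^*(P_\zeta)=\frac12+\frac{A-\mathrm{val}(\zeta)}{2Z}\qquad\text{for every }\zeta.$$
*The masses of the points of class $y$ depend only on the shares assigned to $y$.*

**Proof of Theorem 3.** Apply Lemma 6 to the assignment of Lemma 5. The law of $\zeta$ is rational in both states. So for some $J$, each of the two laws is the uniform distribution on a list of $J$ outcomes, with repetitions allowed.

For each state, form a separated mixture of $JK$ equally weighted blocks. The blocks are the distributions $P_\zeta$ for $\zeta$ in the list, each under all $K$ cyclic shifts of the labels. Call the result $P$ for state $1$ and $P'$ for state $0$. The shifts make the classes equally likely.

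Fix a set $C$ of $m$ classes and a shift. The restriction of a block to $C$ is determined by the shares assigned to the $m$ classes that the shift maps to $C$. By Lemma 5, the restricted blocks of $P$ and $P'$ with this shift form the same multiset. A permutation of the $JK$ appended coordinates therefore maps one restriction to the other. Hence $P$ and $P'$ are $m$-congruent.

By Lemmas 4 and 6,
$$L^*(P)-L^*(P')\ge\frac{s_t}{4Z}=\Omega\Big(\frac1{r+t^3}\Big).$$
Since $r\le1+144\,\lg^{(t)}K/\log_2(K/m)$, the theorem follows. ∎

## 5 Discussion and Related Work

**Related Work:** The closest work is Dai et al. [1], which supplies the conflict hypergraph, the class-only games and the question answered in Theorem 1. Later papers study truncation algorithms [5], the gap between hard and soft classifiers [6] and other loss functions [7]. We know of no earlier limitation on aggregating subproblems beyond those that already hold without an attacker [8, 9]. In that setting, bounds of the type in Lemma 1 go back to Garber and Djouadi [10]. Our proof of the lemma uses Hunter's spanning tree argument [11], and $L_+$ is a variant of Hailperin's linear program for the probability of a union [12].

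The main construction borrows several ideas. Lemma 3 combines Zhandry's small-range distributions [13], the interpolation argument of Ehlich and Zeller [21], and the duality between polynomial approximation and bounded indistinguishability [15]. The second rule in (3) imitates two-query decoding of the Hadamard code [18]. Lemma 5 composes secret sharing schemes along a tree [17] and labels the leaves at random, as in Valiant's formula for majority [16]. Nested secret sharing has produced iterated logarithms before, in property testing [19]. Průša and Werner [20] encode linear programs in combinatorial relaxations, and embeddings like those of Lemma 2 are standard [22]. The new step is a recursion in which the robust loss itself recovers the secret, while losing only a constant factor of the payoff over all levels together.

**Discussion and Limitations:** Theorem 3 separates the two hierarchies of [1]. On our examples, truncation to hyperedges of size three is exact, while complete subproblems on almost all of the classes do not determine the loss. Truncation keeps track of which example is which across different sets of classes. A method that substantially improves on the class-only bound in the worst case must also relate the subproblems to one another.

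Our results have two limitations. First, the bounds of Corollary 1 differ by a factor of up to $(\log^*K)^3$, and we do not know whether $\Delta(K,\lfloor K/2\rfloor)$ tends to zero. Second, the datasets of Theorem 3 have very large size and dimension, and the constant $c$ is small. The theorem rules out guarantees that hold for all data. It does not rule out successful extrapolation on a particular benchmark.

## A Proofs

### Proof of Lemma 1

Let $q$ be optimal in (1), and let $\alpha_i$ be the sum of $p_v(1-q_v)$ over class $i$. The restriction of $q$ is feasible for each subproblem, so
$$\sum_i\alpha_i=L^*(P),\qquad\lambda(C)\le\sum_{i\in C}\alpha_i.\tag{4}$$
Summing over all $C$ of size $m$ gives $\bar L(m)\le L^*(P)$.

The dual of (1) minimizes $\sum_ez_e$ over $z\ge0$ with $\sum_{e\ni v}z_e\ge p_v$. Some optimum has equality at every $v$, because excess weight can be moved from $e$ to $e\setminus\{v\}$, or deleted if $e=\{v\}$. Fix such an optimum. Let $e_C$ be the part of $e$ with labels in $C$. The nonempty sets $e_C$, with weights $z_e$, are dual feasible for the subproblem on $C$. Since $\Pr[y\in C]=\sum_e|e_C|z_e$, we get
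$$L^*(P)=\sum_e(|e|-1)z_e,\qquad\lambda(C)\ge\sum_e(|e_C|-1)_+\,z_e.\tag{5}$$

Fix a spanning tree on $e$. At most $(|e_C|-1)_+$ of its $|e|-1$ edges lie inside $e_C$. For a uniformly random $C$ of size $m$, each edge does so with probability $\frac{m(m-1)}{K(K-1)}$. Hence
$$\bar L(m)=\frac Km\,\mathbb E[\lambda(C)]\ge\frac{m-1}{K-1}L^*(P).\qquad∎$$

### Proof of Lemma 2

By scaling, we may choose $\epsilon$.

*The $\ell_\infty$ norm.* Use one coordinate for each vertex $v'$. In this coordinate, give $v$ the value $0$ if $v=v'$, the value $1$ if $v$ is adjacent to $v'$, and the value $2$ otherwise. Adjacent vertices are at distance $1$ and other pairs are at distance $2$. Take $\epsilon=1/2$. Pairwise intersecting cubes have a common point, so both parts follow.

*The $\ell_2$ norm.* Take $D\ge2$ at least the maximum degree. Let $\xi_v$ be the 0–1 vector indicating the edges at $v$, padded with private coordinates so that it has exactly $D$ ones. Squared distances are $2D-2$ for adjacent pairs and $2D$ for other pairs.

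For (a), take $\epsilon^2=(2D-2)/3$. The balls of an edge contain its midpoint, and the balls of a triangle contain its centroid. For any three points, the mean squared distance to any center is at least one ninth of the sum of the three squared distances. This exceeds $\epsilon^2$ unless the three vertices form a triangle.

For (b), place a vertex $v$ of part $F$ at $(\xi_v,R\mathbf 1_F)$, and take $4\epsilon^2=2R^2+2D-2$. Balls in different parts meet exactly when their vertices are adjacent. For large $R$ we have $\epsilon^2\ge D$, so all balls of $F$ contain $(0,R\mathbf 1_F)$. ∎

### Proof of Theorem 1

We use the following consequence of (1). If the graph of conflicting pairs is a disjoint union of complete bipartite graphs, then the optimal loss is the total mass of their lighter sides.

The bound $L^*\ge L_-$ follows from (4). For $L^*\le L_+$, sum the weights $z_e$ in (5) over the hyperedges with each label set $S$. The result is feasible for the program defining $L_+$ and has objective value $L^*$.

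*Attaining $L_-$.* Take an optimal $\alpha$. It satisfies $\alpha_i\le\max_j\lambda_{ij}\le\pi_i$. Represent class $i$ by the interval $[0,\pi_i)$. For each pair $i<j$, write $\lambda_{ij}=s+s'$ with $0\le s\le\alpha_i$ and $0\le s'\le\alpha_j$. Join completely

- $[0,s)$ in class $i$ to $[s',\lambda_{ij})$ in class $j$, and
- $[s,\lambda_{ij})$ in class $i$ to $[0,s')$ in class $j$.

Cut each class at all these endpoints and at $\alpha_i$. The pieces are the vertices, with their lengths as masses. Embed the graph by Lemma 2(b), with singleton parts. The loss of the pair $i,j$ is $s+s'=\lambda_{ij}$. Every edge has an endpoint in one of the intervals $[0,\alpha_i)$. The indicator of the remaining vertices is therefore feasible in (1), which gives $L^*\le L_-$.

*Attaining $L_+$.* Take an optimal $z$. For each $S$, create a clique $F_S$ with mass $z_S$ from each class in $S$. Let
$$d_{ij}=\lambda_{ij}-\sum_{S\supseteq\{i,j\}}z_S\ge0.$$
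Since $\lambda_{ij}\le\pi_i$, class $i$ has mass at least $d_{ij}$ in cliques that omit $j$, and likewise with $i$ and $j$ exchanged. Choose mass $d_{ij}$ of each kind and join the two completely. Do this for every pair, splitting vertices as needed and keeping each $F_S$ a clique.

Embed by Lemma 2(b), with parts $F_S$. The loss of each pair is $\lambda_{ij}$. The balls of $F_S$ have a common point, so every classifier loses at least $(|S|-1)z_S$ on $F_S$. Thus $L^*\ge L_+$.

Separated mixtures of these two distributions, padded to a common dimension, give all intermediate values. ∎

### Proof of Theorem 2

Let $w=1/(2K(K-1))$. For $P$, take one isolated edge for each pair of classes, with mass $2w$ at each end. Then $\lambda(C)=w|C|(|C|-1)$.

For $P'$, take one star for each class $i$. Its center has class $i$ and mass $(m-1)w$, and it has one leaf of mass $w$ in every other class. Add an isolated vertex of mass $(K-m)w$ to each class. Then
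$$\lambda(C)=w|C|\min\{|C|-1,\ m-1\}.$$

Embed both graphs by Lemma 2(b). In both, each class has mass $2(K-1)w=1/K$. The two formulas agree for $|C|\le m$, and at $C=[K]$ they give the stated losses. ∎

### Proof of Lemma 3

For a positive integer $R$, let $D_R$ be the law of $\varphi\circ\psi$, where $\psi:[T]\to[R]$ and $\varphi:[R]\to[M]$ are independent uniformly random maps. Let $D_\infty$ be the uniform law on $[M]^T$. Let $\mathcal F$ be the span of the functions on $[M]^T$ that depend on at most $k$ coordinates.

The probability that $\psi$ induces a given partition of $k$ coordinates into $b$ blocks is
$$\theta^{k-b}\prod_{i=0}^{b-1}(1-i\theta),\qquad\theta=1/R.$$
Given the partition, the law of these coordinates does not depend on $R$. So for each $f\in\mathcal F$ there is a polynomial $F$ of degree less than $k$ with $F(1/R)=\mathbb E_{D_R}f$ for all $R$, and $F(0)=\mathbb E_{D_\infty}f$.

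Let $I=[0,1/(2k^2)]$ and $H=\max_I|F|$. Markov's inequality for polynomials gives $|F'|\le 2k^2H/|I|=4k^4H$ on $I$. Every point of $I$ is within $1/(8k^4)$ of some $1/R\in I$. Hence $H\le\|f\|_\infty+H/2$, so $H\le2\|f\|_\infty$. For $R=k^5$, this yields
$$|\mathbb E_{D_R}f-\mathbb E_{D_\infty}f|\le\frac8k\|f\|_\infty\qquad(f\in\mathcal F).$$

By the Hahn–Banach theorem, some signed measure $\nu=\nu^+-\nu^-$ with $\|\nu\|_1\le8/k$ agrees with $D_R-D_\infty$ on $\mathcal F$. Since $\mathcal F$ contains the constants, $\nu^+$ and $\nu^-$ have the same mass $\beta\le4/k$. The distributions
$$\mu=\frac{D_\infty+\nu^+}{1+\beta},\qquad\mu'=\frac{D_R+\nu^-}{1+\beta}$$
therefore have the same marginals on any $k$ coordinates.

Under $D_\infty$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathrm{exc}]\le\frac12\sqrt{M/T}\le1/k$. Under $D_R$, we always have $\mathrm{ran}\le R/M=1/k$. Both statistics lie in $[0,1]$, so the two bounds of $5/k$ follow. All the requirements on $(\mu,\mu')$ are linear with rational coefficients, so there is also a rational solution. ∎

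### Proof of Lemma 4

Let $\Pi$ be the sum of the payoff terms of all nodes of a cell other than its own ports. Let $u_\sigma$ be the value of $u$ at its port $\sigma$. We show by induction that a cell of level $j$ in state $\sigma$ has random numbers $\delta^+,\delta^-\ge0$ with the following properties.

1. Every setting satisfies $\Pi\le s_ju_\sigma+\delta^+$.
2. Some setting, with $u=\underline u=1$ at port $\sigma$ and $u=\underline u=0$ at the other ports, satisfies $\Pi\ge s_j-\delta^-$.
3. $\displaystyle\mathbb E\delta^+\le s_j\sum_{i=1}^j\frac5{k_i}$ and $\displaystyle\mathbb E\delta^-\le s_j\sum_{i=1}^j\Big(\frac1{Q_{i-1}}+\frac{5(Q_i-1)}{k_i}\Big)$.

*Level 0.* The rules lead from $(0,0)$ through $(1,\zeta_1),\dots,(r,\sigma)$ to port $\sigma$. Chaining them gives $\underline u_{(0,0)}\le u_\sigma+\sum_v(u_v-\underline u_v)$, with the sum over the non-port nodes of this path. So $\Pi\le u_\sigma$. Setting the path to $1$ and all other nodes to $0$ gives $\Pi=1$. Take $\delta^\pm=0$.

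*Property 1 at level $j$.* By induction, the total payoff of child $(n,x)$, including its ports, is at most
$$s'\,\underline u_{(n,x,E_n(x))}-\frac{s'}{Q'}\sum_\tau u_{(n,x,\tau)}+\delta^+_{n,x}.\tag{6}$$
Let $g_n=(\sigma,a^\sigma_n)\in A_n$. Since $E_n(x+\rho\mathbf 1_{g_n})=E_n(x)+\rho$, the map
$$(x,\rho)\mapsto\big(x+\rho\mathbf 1_{g_n},\ E_n(x)\big)$$
is a bijection of $U\times\mathbb Z_{Q'}$. Apply the second rule of (3) with $g=g_n$ and $\tau=E_n(x)$. Averaging over $\rho$ and summing over $x$ gives
$$\sum_x\underline u_{(n,x,E_n(x))}\le\frac1{Q'}\sum_{x,\tau}u_{(n,x,\tau)}+\sum_xu_{[g_n,x]}.$$
The first term on the right cancels the tolls in (6). Let $f_i$ count the entries of $a^\sigma$ equal to $i$. Dropping the nonpositive terms of the gates attached to other ports, we obtain
$$\Pi\le\sum_{n,x}\delta^+_{n,x}+s'\sum_{i,x}\Big(f_i\,u_{[(\sigma,i),x]}-\frac TM\big(u_{[(\sigma,i),x]}-\underline u_{[(\sigma,i),x]}\big)\Big).$$
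Each term of the last sum has the form $f_i\underline u+(f_i-T/M)(u-\underline u)$. By the first rule of (3), it is at most $f_iu_\sigma+(f_i-T/M)_+$. Property 1 therefore holds with
$$\delta^+=\sum_{n,x}\delta^+_{n,x}+s_j\,\mathrm{exc}(a^\sigma).$$

*Property 2 at level $j$.* Give each child the setting provided by property 2. Set $u_{[g,x]}=1$ if $g\in\bigcup_nA_n$, and $0$ otherwise. Set $\underline u_{[g,x]}=u_{[g,x]}$ if the first coordinate of $g$ is $\sigma$, and $0$ otherwise.

The first rule of (3) holds. The second needs checking only for $\tau=E_n(x)$. If $g\in A_n$, the gate has $u=1$. If $g\notin A_n$, then $E_n(x+\rho\mathbf 1_g)=\tau$, so the port on the right has $u=1$.

The tolls on the ports of the children total $s_j/Q'$. The gates attached to a port $\sigma'\ne\sigma$ cost $s_j\,\mathrm{ran}(a^{\sigma'})$. Property 2 therefore holds with
$$\delta^-=\sum_{n,x}\delta^-_{n,x}+\frac{s_j}{Q'}+s_j\sum_{\sigma'\ne\sigma}\mathrm{ran}(a^{\sigma'}).$$

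*Property 3* follows from these two formulas, Lemma 3 and the inductive bounds, which hold in every state.

Now consider the full network. In state $0$, property 2 gives $\mathrm{val}\ge s_t-\delta^-$. In state $1$, the toll on port $1$ cancels the term $s_tu_1$ in property 1, so $\mathrm{val}\le\delta^+$. By (2),
$$\mathbb E_0\delta^-+\mathbb E_1\delta^+\le s_t\sum_{i\ge1}\Big(\frac1{Q_{i-1}}+\frac1{Q_i}\Big)\le s_t\cdot\frac28\cdot\frac{\pi^2}6<\frac{s_t}2.\qquad∎$$

### Proof of Lemma 5

A *pattern* of level $0$ is a list of $r$ classes, one for each share of a level-$0$ cell. A pattern of level $j$ is a list of $k_j^8$ patterns of level $j-1$. It assigns the shares of a level-$j$ cell to classes by applying its $n$th entry to *every* child in group $n$.

Fix a set $C$ of $m$ classes. Call a pattern of level $0$ *exposed* if all its entries lie in $C$. Call a pattern of level $j$ exposed if more than $k_j$ of its entries are exposed.

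We claim that if the pattern of a cell is not exposed, then the law of its shares assigned to $C$ does not depend on its state. At level $0$, any proper subset of the shares is uniformly distributed. At level $j$, the children are independent given the sets $A_n$. By induction, children with unexposed patterns contribute a fixed law. The law contributed by the other children is determined by at most $k_j$ of the sets $A_n$. The joint law of these sets does not depend on the state, because the strings $a^{\sigma'}$ are independent and $\mu,\mu'$ agree on any $k_j$ coordinates. This proves the claim.

Choose all the classes in a pattern independently and uniformly. Let $\eta_j$ be the probability that a pattern of level $j$ is exposed. By (2), $\eta_0=(m/K)^r\le2^{-k_0}$, and inductively
$$\eta_j\le(k_j^8\,\eta_{j-1})^{k_j+1}\le2^{-k_j}.$$
Thus $\eta_t\le2^{-K}$. There are fewer than $2^K$ sets $C$, so some pattern of level $t$ is exposed for none of them. ∎

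### Proof of Lemma 6

*The graph.* Build a graph $G$, independent of $\zeta$, with vertex weights $\bar\omega$.

- Each node $v$ gives a vertex $v^-$ of weight $c_v+w_v$ and a vertex $v^+$ of weight $c_v+\kappa_v$.
- Each rule $v\leftarrow a+b$ gives a triangle on $v^-,a^+,b^+$.
- Each node $v$ gives an edge $v^-v^+$. Each rule $v\leftarrow a$ that occurs for some $\zeta$ gives an edge $v^-a^+$. Every edge of these two kinds is completed to a triangle by a new vertex, its *cap*, with the same weight as $v^-$.

Given $\zeta$, let $\omega$ equal $\bar\omega$, except that the caps of rules not in force have weight $0$. Each node $(i-1,\tau)$ has exactly one of its eight possible rules in force. So $W=\sum\omega$ does not depend on $\zeta$.

Let $\bar W=\sum\bar\omega$. Tolls and rewards are at most prices, and each node accounts for at most nine caps. There are $s_t/s_j$ cells of level $j$, and the ports and gates of each have total price at most $2Q_js_j$. Hence
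$$\bar W=O\Big(\sum_vc_v\Big)=O\Big(s_t\Big(r+\sum_{j=0}^tQ_j\Big)\Big)=O\big(s_t(r+t^3)\big).$$

*There are no other triangles.* Caps have degree two, and no two minus vertices are adjacent. Every edge between plus vertices joins a gate to a port of a child. So three plus vertices never form a triangle, and $G$ has no clique of size four.

A triangle without a cap must therefore consist of some $[g,x]^+$, some $(n,x+\rho\mathbf 1_g,\tau)^+$ and a minus vertex. The minus neighbors of $[g,x]^+$ are $[g,x]^-$ and the vertices $(n',x,\tau')^-$. Of these, only $(n,x,\tau)^-$ is adjacent to $(n,x+\rho\mathbf 1_g,\tau)^+$. The triangle thus comes from a rule in (3).

*Covering the triangles.* Let $\mathrm{cov}$ be the minimum of $\omega^T\gamma$ over vectors $\gamma\in[0,1]^{V(G)}$ that sum to at least $1$ on each triangle. We may take $\gamma=1$ on caps of weight $0$. We may take $\gamma=0$ on every other cap, by moving its value to the corresponding $v^-$ and truncating at $1$. Substitute $\gamma_{v^-}=1-\underline u_v$ and $\gamma_{v^+}=u_v$. The remaining constraints say exactly that $(\underline u,u)$ is a setting, and the objective becomes a constant minus the payoff. So
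$$\mathrm{cov}=A-\mathrm{val}(\zeta),\qquad A=\sum_v(c_v+w_v).\tag{7}$$

*Labels.* For ports and gates, give the minus vertices label $1$. Give the plus vertices of ports label $2$ and those of gates label $3$.

In a level-$0$ cell, give the caps of all possible rules $(i-1,\tau)\leftarrow(i,\tau')$ the class assigned to $\zeta_i$. Then label the layers
$$(r,\cdot)^-,\ (r,\cdot)^+,\ (r-1,\cdot)^-,\ \dots,\ (0,\cdot)^+$$
in this order, with one label for each layer. A layer must avoid the label of the preceding layer (label $2$, for the first) and the class of at most one share. Since $K\ge3$, a label is always available. Give each remaining cap a label different from those of its two neighbors. Adjacent vertices now have different labels.

*The distribution.* For each vertex $v$ of $G$, add a new 5-cycle whose vertices all have weight $\bar\omega_v$, and join one of them to $v$. Label the cycle so that adjacent vertices still have different labels. No new triangle arises.

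Embed the enlarged graph by Lemma 2(a). Its edges are hyperedges, the hyperedges of size three are exactly the triangles of $G$, and there are no larger hyperedges. Let $P_\zeta$ consist of the weights $\omega$ on $G$ and the cycle weights, all divided by $Z=W+5\bar W$. Only the masses of caps vary with $\zeta$, and each such mass depends on one share assigned to that cap's class.

*The loss.* Let $q$ be feasible in (1). Its sum over any of the 5-cycles is at most $5/2$. Its sum over the cycle attached to $v$ is also at most $2+(1-q_v)$. So this sum is at most $5/2-(q_v-1/2)_+$.

Replace $q$ by $\min\{q,1/2\}$ on $G$ and by $1/2$ on the cycles. Since $\omega\le\bar\omega$, the objective does not decrease. The new vector is feasible, because all its entries are at most $1/2$ and no entry on a triangle has increased.

For vectors of this form, only the triangle constraints matter. Writing $q=(1-\gamma)/2$ on $G$, they say that $\gamma$ sums to at least $1$ on each triangle. Therefore
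$$1-L^*(P_\zeta)=\frac1Z\Big(\frac{5\bar W}2+\frac{W-\mathrm{cov}}2\Big)=\frac12-\frac{\mathrm{cov}}{2Z}.$$
Together with (7), this proves the lemma. ∎
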